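# A SHORT EULERIAN PROOF OF THE 1 + CAP RATIO FOR ASSIGNMENT BASED VEHICLE RELOCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A vehicle sharing system may be rebalanced by first assigning excess vehicles to deficit stations at minimum total distance, and then optimally routing carriers of capacity $CAP$ to perform this assignment. Quilliot, Deleplanque, Sarbinowski and Wagler stated that the worst case ratio of this strategy is exactly $1+CAP$, when only the distance run by the carriers counts and the makespan is unbounded. Distances satisfy the triangle inequality and may be asymmetric. We give short proofs of both halves of this theorem. The upper bound comes from a single Euler circuit. Tightness comes from a pigeonhole argument on a new asymmetric instance, which replaces a published instance that fails when $CAP\ge 2$.

**Keywords:** Vehicle sharing, routing, approximation, Euler circuit.

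## 1 INTRODUCTION

In a one-way *Vehicle Sharing* system, users leave too many *vehicles* at some *stations* and too few at others. The static *Vehicle Sharing Relocation* problem (VSR) asks how *carriers* based at a *Depot* should restore the balance. It involves two decisions:

– an *assignment* decision, about which deficit station receives each excess vehicle;

– a *routing* decision, about how the carriers perform those transfers. This is a *Pick-up and Delivery* problem (PDP).

With one carrier and symmetric distances, VSR is essentially the $k$-delivery TSP. That problem has constant factor algorithms which combine matchings with travelling salesman tours [1, 3, 4, 6]. Taking the two decisions in sequence, starting with a min-cost assignment, is the principle of the *ReOpt* algorithm, for which capacity dependent guarantees appear in [2]. It is also the *Shortest Cost/Distance* strategy of Quilliot, Deleplanque, Sarbinowski and Wagler [7]. Their main result, Theorem 6, says that this strategy has ratio $1+CAP$, and no better, when routing is optimal, only carrier distance counts and the makespan is unbounded. Our comparison is with the proof in [7]; we have not examined the proofs in [2].

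The upper bound in [7] splits stations into unit copies and goes through three lemmas. It bounds the imbalance of circular intervals of an optimal tour, applies the König–Hall theorem twice to pair stations which are close along this tour, and counts the overlaps of the resulting sub-paths. It then builds circuits and splices them into the tour.

We keep from [7] the idea of serving vehicles one at a time and running empty along an optimal tour. Our observation is that no pairing is needed. It is enough to take each move of the tour *once, plus once for every free place in the carrier*, and to add the assignment. The resulting multigraph is Eulerian. The ingredients are classical: completing request arcs into an Eulerian multigraph goes back to the stacker crane algorithms of [5], and both the load and the free capacity of a tour serve to bound matchings in the $k$-delivery literature (see [6]).

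For tightness, the instance of [7] does not give the announced ratio when $CAP\ge2$ (Remark 2). We keep its ring shape but use different blocks, for which it is enough to count laps. Like the instance of [7], ours is asymmetric.

Section 2 sets the models. Section 3 states and proves the theorem, and then comments on the instance and the cost vector used in [7]. The only outside result we use is Euler's theorem: *a finite connected directed multigraph in which every node has equal in-degree and out-degree has a closed walk which uses every arc exactly once.*

## 2 NON PREEMPTIVE VSR AND MIN-COST ASSIGNMENT MODELS

**VSR Instances:** An instance consists of:

- a finite station set $X$, containing a station *Depot*;
- integers $v(x)$, $x\in X$, with sum $0$ and with $v(Depot)=0$. Station $x$ is *excess*, *deficit* or *neutral* according to whether $v(x)$ is positive, negative or zero;
- an integral carrier capacity $CAP\ge1$;
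- a non negative matrix $DIST$ on $X$, with zero diagonal, which satisfies the triangle inequality. Symmetry is not required.

We work under the hypotheses of Theorem 6 of [7], written there as $COST=DIST$, $\alpha=\delta=0$ and $T\text{-}Max=+\infty$. They mean that the cost is the total distance run by the carriers and that there is no time limit. Several tours can then be concatenated at no cost, so one carrier is enough.

### 2.1 Non Preemptive VSR Model

A *tour* $\Gamma$ follows a route $x_0=Depot,x_1,\dots,x_n=Depot$, on which stations may be repeated. Its length is $L(\Gamma)=\sum_{i=0}^{n-1}DIST_{x_i,x_{i+1}}$. We denote by $\ell_i$ the number of vehicles on board during the move $(x_i,x_{i+1})$, and read indices modulo $n$.

**Non Preemptive VSR Model:** {*Compute a shortest tour such that:*

- *the carrier starts and ends empty, and $0\le\ell_i\le CAP$ for every $i$;* (E1)
- *it loads only at excess stations and unloads only at deficit stations;* (E2)
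- *for every station $x$, $\sum_{0\le i<n,\ x_i=x}(\ell_i-\ell_{i-1})=v(x)$.* (E3)}

Tours which satisfy (E1)–(E3) are *feasible*. We denote the optimal length by $OPT$.

### 2.2 The Shortest Cost/Distance Strategy

An *assignment* is a non negative integral vector $Q=(Q_{x,y},\ x\text{ excess},\ y\text{ deficit})$ such that $\sum_yQ_{x,y}=v(x)$ for every $x$ and $\sum_xQ_{x,y}=-v(y)$ for every $y$. Its cost is
$$Cost(Q)=\sum_{x,y}Q_{x,y}\,DIST_{x,y}.$$

A feasible tour *performs* $Q$ if it carries exactly $Q_{x,y}$ vehicles from $x$ to $y$, for all $x,y$. Those vehicles may travel separately, as in the *Load-Split PDP* of [7]. We denote by $PDP(Q)$ the least length of such a tour.

The *Shortest Cost/Distance* strategy picks an assignment $Q$ which minimizes $Cost(Q)$, and performs it with a tour of length $PDP(Q)$. This is the strategy analyzed in the proof of Theorem 6 of [7] (see Remark 3).

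## 3 THE APPROXIMATION RESULT

**Theorem 1 (Shortest Cost/Distance Strategy; Theorem 6 of [7]).** *In the setting of Section 2, the following hold for every $CAP\ge1$.*

*(i) Some asymmetric instance with $OPT>0$ has a min-cost assignment $Q$ such that $PDP(Q)\ge(1+CAP)\cdot OPT$. Ratios arbitrarily close to $1+CAP$ occur even when the min-cost assignment is unique and distinct stations are at positive distance.*

*(ii) In every instance, every min-cost assignment $Q$ satisfies $PDP(Q)\le(1+CAP)\cdot OPT$.*

### 3.1 A Tight Instance

**Proof of (i).** Set $q=CAP+1$ and $N=q^3$. We build a directed ring of $N$ identical *blocks*, separated by neutral stations $h_0,h_1,\dots,h_N=h_0=Depot$. The block between $h_j$ and $h_{j+1}$ has its own nodes $a_s,b_s,c_s$, $s=1,\dots,q$. Its arcs are those of the following $q^2$ paths:
$$P_{s,t}:\ h_j\to a_s\to b_t\to h_{j+1}\quad(s\ne t),\qquad\qquad P_{s,s}:\ h_j\to a_s\to c_s\to b_s\to h_{j+1}.$$

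Arcs which enter a node $b_t$ have length $1$, all other arcs have length $0$, and $DIST$ is the shortest path distance. We set $v(a_s)=CAP$ and $v(b_s)=-CAP$. Each node $c_s$ hosts two stations, one with $v=1$ and one with $v=-1$.

In every block, let $Q$ send one vehicle from $a_s$ to $b_t$ for all $s\ne t$, and one vehicle between the two stations of each $c_s$. It pays $1$ for each vehicle delivered to a node $b_t$, and nothing else. Every assignment pays at least this much, so $Q$ has minimum cost.

A *lap* is a walk once around the ring, from *Depot* to *Depot*. It crosses each block along one path $P_{s,t}$ and has length $N$. Once its moves are expanded into shortest paths, every feasible tour is a non empty sequence of laps.

*The instance can be solved in $q$ laps.* Lap $s$ follows $P_{s,s}$ in every block. The carrier fills up at $a_s$, unloads one vehicle and then loads one at $c_s$, and empties at $b_s$. Hence $0<OPT\le qN$.

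*Performing $Q$ requires $q^2$ laps.* Suppose that $r<q^2$ laps are enough. Then every block has an unused path $P_{s,t}$. We have $s\neq t$, because $c_s$ must be visited and lies only on $P_{s,s}$. No lap visits both $a_s$ and $b_t$ in this block, so the vehicle sent from $a_s$ to $b_t$ is on board at the end of some lap. The $N$ blocks provide $N$ distinct vehicles of this kind, while each lap ends with at most $CAP$ vehicles on board. Thus $N\le r\cdot CAP<q^3=N$, a contradiction. Therefore
$$PDP(Q)\ge q^2N\ge(1+CAP)\cdot OPT.$$

*Ties can be removed.* Split each non neutral station $x$ into $|v(x)|$ unit stations at the same node. Then $Q$ becomes a min-cost perfect matching, and both estimates still hold. Add $\varepsilon>0$ to $DIST_{x,y}$ whenever $Q_{x,y}=1$, and add $2\varepsilon$ to all other off-diagonal entries. The triangle inequality is preserved, since no increment exceeds the sum of two increments. Now $Q$ is the only min-cost assignment. The value $PDP(Q)$ has not decreased, and the above $q$-lap tour has length $qN+O(\varepsilon)$. We conclude by letting $\varepsilon$ tend to $0$. □

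### 3.2 An Eulerian Upper Bound

**Proof of (ii).** Let $\Gamma$ be an optimal tour, and set $d_i=DIST_{x_i,x_{i+1}}$. Recording where each vehicle is loaded and unloaded by $\Gamma$ gives an assignment. By the triangle inequality, its cost is at most the total distance ridden by the vehicles. Since $Q$ has minimum cost,
$$Cost(Q)\le\sum_i\ell_i\,d_i.\tag{E4}$$

On the stations visited by $\Gamma$, which include all non neutral stations, build a directed multigraph with:

- $Q_{x,y}$ *loaded* arcs from $x$ to $y$, for every excess $x$ and deficit $y$;
- $1+CAP-\ell_i$ *empty* arcs from $x_i$ to $x_{i+1}$, for every $i=0,\dots,n-1$.

By (E1), it contains every move of $\Gamma$, so it is connected. At a station $x$, out-degree minus in-degree equals $v(x)$ for the loaded arcs. For the empty arcs it equals $\sum_{i:\,x_i=x}(\ell_{i-1}-\ell_i)$, which is $-v(x)$ by (E3). So the multigraph has an Euler circuit.

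Let the carrier follow this circuit from *Depot*. On each loaded arc $(x,y)$ it takes one vehicle from $x$ to $y$, and on each empty arc it carries nothing. This tour is feasible and performs $Q$. By (E4), its length is
$$Cost(Q)+\sum_i(1+CAP-\ell_i)\,d_i\ \le\ (1+CAP)\sum_id_i\ =\ (1+CAP)\cdot OPT.\qquad\square$$

### 3.3 Comments

The proof of Theorem 1 does not depend on the following remarks.

**Remark 1.** The two parts together show that the first instance of Section 3.1 attains the ratio $1+CAP$ exactly, for the assignment $Q$ given there.

**Remark 2 (About the Instance of [7]).** That instance is a directed ring of clusters $O_0,D_0,\dots,O_{N-1},D_{N-1}$, where $O_n$ holds $CAP$ unit excess stations and $D_n$ holds $CAP$ unit deficit stations. Up to arbitrarily small terms, crossing a cluster costs $0$, moving to the next one costs $1$, and $OPT=2N$. The assignment sends the vehicles of $O_n$ to $D_{n-1}$, along backward arcs $(o_{n,c},d_{n-1,c})$ of length just below $1$.

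It is asserted in [7] that an optimal PDP tour carries those vehicles one at a time. However, the carrier may collect all of $O_n$, take the single arc $(o_{n,CAP},d_{n-1,CAP})$, serve all of $D_{n-1}$, and run empty through $O_n$ and $D_n$ to $O_{n+1}$. This costs $4$ for each $n$, up to the same small terms. The limiting ratio of that instance is thus at most $2$, whatever the value of $CAP$.

**Remark 3 (About the Assignment Cost).** The heuristics of [7] also use assignment costs
$$U_{x,y}=DIST_{x,y}+\lambda\,(DIST_{x,y}+DIST_{y,x}),\qquad\lambda\ge0,$$
whereas the proof of Theorem 6 there takes $\lambda=0$. If $DIST$ is symmetric, all values of $\lambda$ give the same optimal assignments, so (ii) applies to all of them.

If $DIST$ may be asymmetric, no bound holds for any fixed $\lambda>0$. Indeed, choose $T>0$ and an integer $N>(1+\lambda)T/\lambda$. Take unit excess stations $e_j$ and unit deficit stations $f_j$, indexed modulo $N$, with *Depot* at the same place as $e_0$. Use arcs $(e_j,f_j)$ of length $1$, $(f_j,e_{j+1})$ of length $0$ and $(e_{j+1},f_j)$ of length $T$. The pairs $(e_{j+1},f_j)$ have $U=(1+\lambda)T$. Every other excess–deficit pair has round trip length at least $N$, and hence larger $U$. So the $U$-optimal assignment $Q$ sends $e_{j+1}$ to $f_j$. Then $PDP(Q)\ge NT/CAP$ while $OPT\le N$, and $T$ is arbitrary.

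## 4 CONCLUSION

When only carrier distance counts and the makespan is unbounded, optimally routing a min-cost assignment has worst case ratio exactly $1+CAP$. In the upper bound, $CAP$ copies of an optimal tour pay for the assignment and for the empty moves which balance it, and one more copy ensures connectivity. Our tight instance relies on one-way arcs, and we make no claim about the exact ratio for symmetric distances.
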